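# Understanding and Attaining Optimal Adversarial Robustness with Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural probabilistic circuit predicts $K$ attributes with a neural network and infers the class from them with a probabilistic circuit. How much adversarial corruption of the attributes can the second module undo? The optimal inference rule solves a vertex cover problem of exponential size, and existing rules can be no better than chance when the optimal rule is almost perfect. We prove that, for every structured-decomposable circuit, any robust classifier can be replaced by nearest-neighbor decoding on a logical circuit of quasi-polynomial size. The replacement loses only $\epsilon$ in accuracy and $\delta K$ in attack budget. For two classes, we construct a near-optimal rule in quasi-polynomial time and attain the optimal trade-off between benign and adversarial error, up to the same losses. For $C\geq 3$ classes, we come within a factor $2-2/C$ of the optimal error and show that the factor $1$ is NP-hard to achieve. The results need no separation, independence, or mixing assumption.

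## 1 Introduction

Concept bottleneck models [1] make predictions through interpretable attributes. Neural Probabilistic Circuits (NPCs) [2] do so by placing a probabilistic circuit on top of an attribute recognition model. The recognition model is a neural network, so an attacker can manipulate its outputs.

Chen and Zhao [3] asked whether the final prediction can survive such manipulation. Their Robust NPC (RNPC) treats the likely attribute vectors of each class as the words of an error-correcting code. They identify two limitations. The likely vectors may be exponentially many, and a single close pair with different classes reduces the radius of the code to zero. Their analysis also leaves open how much robustness the best inference rule would provide.

That question is well understood when computation is free. An optimal rule discards a set of attribute vectors of least probability so that the remaining classes are far apart [5, 6]. However, the known general algorithms take exponential time when a constant fraction of the attributes is corrupted. Under cryptographic assumptions, some efficiently samplable distributions have robust classifiers but no efficient ones [9, 10].

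We show that this obstruction disappears, up to quasi-polynomial factors, for structured-decomposable circuits. This class includes mixtures of product distributions, hidden Markov models, latent tree models, and graphical models of bounded treewidth. The contributions are as follows.

**1)** We prove that small logical circuits can imitate every robust classifier, for any number of classes (Theorem 3.5).

**2)** We give a quasi-polynomial-time training procedure that competes with all inference rules, including randomized ones (Theorem 4.5). It is an approximation scheme for two classes. For three classes, such a scheme would solve NP-hard problems (Proposition 4.6).

**3)** For two classes, we attain the optimal trade-off between benign and adversarial error (Theorem 4.7).

The results rest on a localization theorem (Theorem 4.4): any certificate that the classes are far apart can be replaced by a sum of tests, each reading polylogarithmically many hidden states.

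## 2 Preliminaries

### 2.1 Neural probabilistic circuits

Let $Y$ take $C\geq2$ values, and let $A=A_{1:K}$ consist of $K\geq 2$ categorical attributes. Their ground-truth distribution is $\mathbb P^*$. A circuit $S$, built from sum nodes, product nodes, and categorical leaves, defines a distribution $\mathbb P_w(Y,A)$. Its weights are nonnegative and normalized, and $|S|$ counts its edges and leaf table entries. Running times omit factors polynomial in the bit length of the input numbers.

The recognition model outputs probability vectors $p=(p_1,\dots,p_K)$. We write $p(a)=\prod_kp_k(a_k)$. An *inference rule* maps $p$ to a class. NPC maximizes $\sum_ap(a)\mathbb P_w(y\mid a)$ over $y$.

RNPC takes the set $V$ of vectors with probability at least $\gamma$ and splits it into sets $V_y$ by most probable class. It maximizes
$$\sum_{\tilde y}p\big(\mathcal N(\tilde y)\big)\sum_{a\in V_{\tilde y}}\mathbb P_w(y\mid a),$$
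where $\mathcal N(\tilde y)$ consists of $V_{\tilde y}$ and the vectors outside $V$ within a chosen Hamming radius of it.

### 2.2 Threat model

The *deviation* of a prediction $p$ from the true attributes $a$ is
$$c(p,a):=\sum_{k=1}^K\big(1-p_k(a_k)\big).$$
For one-hot $p$, it is the Hamming distance. An attacker with integer budget $r$ knows the rule and the example, and may supply any $p$ with $c(p,a)\leq r$. For a possibly randomized rule $g$, define
$$\ell_r(g;a,y):=\sup_{c(p,a)\leq r}\Pr[g(p)\neq y],\qquad R_r(g):=\mathbb E_{\mathbb P^*}\,\ell_r(g;A,Y).$$
Thus $R_0$ is the benign error. Let $R_r^*$ be the minimum of $R_r$ over deterministic rules. If image perturbations can push the deviation above $r$ on at most a fraction $\beta$ of the examples, the whole model has adversarial error at most $R_r(g)+\beta$.

We use two elementary facts:
$$\operatorname{Ham}(a,a')\leq c(p,a)+c(p,a'),\tag{1}$$
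$$\ell_r(g;a,y)+\ell_{r'}(g;a',y')\geq1\quad\text{if }y\neq y'\text{ and }\operatorname{Ham}(a,a')\leq r+r'.\tag{2}$$
The first holds because $p_k(a_k)+p_k(a_k')\leq1$ when $a_k\neq a_k'$. The second holds because both examples can be moved to the same vector.

## 3 Understanding the optimal robustness of probabilistic circuits

We first observe that likelihood can be the wrong criterion for choosing the sets $V_y$. All proofs are in Appendix A.

**Proposition 3.1 (Suboptimality of existing rules).** *There is a naive Bayes distribution $\mathbb P^*=\mathbb P_w$ with $R^*_{\lfloor K/10\rfloor}\leq e^{-\Omega(K)}$ on which NPC has $R_1=1$. On the same distribution, RNPC has $R_1\geq1/2$ for every radius and every $\gamma$ with $V\neq\emptyset$.*

Our positive results use two assumptions.

**Assumption 3.2 (Structured circuit).** The children of each sum node have the same scope. There is a binary tree on the variables such that each product node has two children and splits its scope as a node of that tree does.

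**Assumption 3.3 (Bounded misspecification).** $\mathrm{KL}(\mathbb P^*\Vert\mathbb P_w)\leq L$ for a known $L\geq0$.

**Definition 3.4.** A family $V=(V_y)$ of sets of attribute vectors is *$r$-separated* if vectors from different sets have Hamming distance greater than $2r$. Its inference rule is
$$f_V(p):=\arg\min_y\ \min_{a\in V_y}c(p,a).$$
The family has *size* at most $N$ if, for some order of the attributes, each $V_y$ is the set of strings spelled by the paths of a layered directed graph, and these graphs have total size at most $N$.

Such graphs are structured-decomposable logical circuits, and $f_V$ is evaluated by a shortest-path computation. By (1), every $r$-separated family satisfies
$$R_r(f_V)\leq\mathbb P^*(A\notin V_Y).\tag{3}$$

From now on, fix $\epsilon\in(0,1)$, a budget $0\leq r\leq K$, and an integer slack $\Delta=\delta K$ with $1\leq\Delta\leq K$. We write $N$ for a bound of the form
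$$N=\exp\!\left(O\!\left(\frac{\log^7K}{(\epsilon\delta)^4}\Big(\log K\log|S|+\frac{L+1}{\epsilon}\Big)^3\right)\right).$$
It is quasi-polynomial in $|S|$ whenever $L$, $1/\epsilon$, and $1/\delta$ are polylogarithmic.

**Theorem 3.5 (Every robust rule has a small circuit).** *Under Assumptions 3.2 and 3.3, for every deterministic rule $g$ there is an $r$-separated family $V$ of size at most $N$ such that*
$$\mathbb P^*\big(\ell_{r+\Delta}(g;A,Y)=0\ \text{ and }\ A\notin V_Y\big)\leq\epsilon.$$
*In particular, some such family satisfies $R_r(f_V)\leq R^*_{r+\Delta}+\epsilon$.*

The rule $g$ may have arbitrary complexity. The coding view behind RNPC is therefore almost lossless once the sets $V_y$ are chosen well, and these sets have short descriptions even when they are exponentially large. The misspecification $L$ affects the size bound but adds no error term.

## 4 Attaining the optimal robustness of probabilistic circuits

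### 4.1 Notation and definitions

A *chain* $P$ of length $n$ and width $\omega$ is a Markov chain, not necessarily homogeneous, with at most $\omega$ states at each position. A *path* is a state sequence $z=z_{1:n}$ of positive probability. Each state displays a symbol, and $d(z,z')$ is the Hamming distance between the displayed strings. In a *tagged* chain, each state also carries a tag that is constant along every path.

**Lemma 4.1 (Chain representation).** *Under Assumption 3.2, $\mathbb P_w$ is generated by a tagged chain of width at most $|S|^{2+\log_2(K+1)}$ and length $n=2^h<2K$. Its tag is $Y$, and it displays the attributes in some fixed order, followed by constant symbols. The chain is computable in time polynomial in this width bound.*

We lift $\mathbb P^*$ to a law $P^*$ on paths by drawing $(a,y)\sim\mathbb P^*$ and then $z\sim P(\cdot\mid a,y)$. The chain rule gives $\mathrm{KL}(P^*\Vert P)\leq L$.

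A *dyadic interval* is obtained by repeatedly halving $[n]$. For such an interval $I$ and a power of two $j$, let $I[j]$ be the right endpoints of the $j$ equal cells of $I$. If $|I|\leq j$, set $I[j]=I$.

**Definition 4.2.** Fix a power of two $M$. The *window* of position $i$ is
$$B_i:=\bigcup_{I\text{ dyadic},\ i\in I}I[2M].$$
A function on paths is *local* if it has the form $\phi(z)=\sum_{i=1}^n\phi_i(z_{B_i})$ with all $\phi_i\geq0$.

A window samples the path at every scale and has at most $2M(h+1)$ positions.

**Definition 4.3.** Suppose that some unordered pairs of tags are declared *opposed*, each with a threshold $b\geq0$. Two paths form a *$j$-conflict* if their tags are opposed and $d(z,z')\leq b+j$. A *$j$-cover* is a function $\ell\geq0$ with $\ell(z)+\ell(z')\geq1$ on every $j$-conflict.

By default, any two different classes are opposed and $b=2r$. Then (2) shows that $\ell_{r+\Delta}(g;\cdot)$ is a $\Delta$-cover for every rule $g$.

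### 4.2 Separated neural probabilistic circuits

**Training.** Set $\eta=\epsilon/10$ and take $M$ from Theorem 4.4 below.

1. Draw examples from $\mathbb P^*$ and lift them to paths.
2. Find a local $0$-cover $\phi$ of least empirical mean, with table entries in $[0,1]$. This is a linear program. Round the entries up to multiples of $1/\lceil n/\eta\rceil$.
3. For a class $y_0$ and $\xi\in(0,1/2)$, keep the paths of class $y_0$ with $\phi\leq1-\xi$ and the other paths with $\phi<\xi$. Choose the pair $(y_0,\xi)$ that discards the least on a fresh sample.

Let $V_y$ be the set of vectors displayed by kept paths of class $y$.

**Intuition.** Discarding a path from every conflict leaves a separated family. If no cheap local cover exists, duality produces a distribution on conflicts that looks plausible in every window, although it may be far from the data globally. We convert it into a real attack by treating the two halves of the chain in turn and recursing. An entropy inequality keeps the correlation between the treated and untreated halves small.

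**Inference and complexity.** The prediction is $f_V(p)$. The sample size, training time, and inference time are all at most $N$.

### 4.3 Theoretical analysis

#### 4.3.1 Local covers suffice

For a measure $\pi$, write $\pi(\phi)=\sum_z\pi(z)\phi(z)$.

**Theorem 4.4 (Localization).** *Let $P$ be a tagged chain of length $n=2^h\geq2$ and width $\omega$. Suppose $\mathrm{KL}(P^*\Vert P)\leq L$ and $0\leq\pi\leq P^*$. For $\eta\in(0,1)$ and $0<\Delta\leq n$, put $\zeta=2\ln(\omega n)+(L+1)/\eta$. Let $m$ be the least power of two with*
$$m\geq25h^3\zeta\,\big(n/(\eta\Delta)\big)^2,$$
*and let $M=m^2$. Then for every $\Delta$-cover $\ell$ there is a local $0$-cover $\phi$ with $\pi(\phi)\leq\pi(\ell)+\eta$.*

The function $\phi$ covers every conflict, however unlikely its paths are. This is essential, since an attacked input can lie far outside the typical region of the data.

#### 4.3.2 Adversarial robustness

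**Theorem 4.5 (Near-optimal robustness).** *Under Assumptions 3.2 and 3.3, training takes time at most $N$ and returns an $r$-separated family $V$. With probability at least $0.99$, every randomized rule $g$ satisfies*
$$R_r(f_V)\leq\mathbb P^*(A\notin V_Y)\leq\Big(2-\frac2C\Big)R_{r+\Delta}(g)+\epsilon.$$
*For two classes, in particular, $R_r(f_V)\leq R^*_{r+\Delta}+\epsilon$.*

With more classes, Theorem 3.5 still provides a small near-optimal circuit, but finding one is hard.

**Proposition 4.6 (Three classes).** *There is a constant $\epsilon_0>0$ such that finding an efficiently evaluable deterministic rule $f$ with $R_r(f)\leq R^*_{r+\Delta}+\epsilon_0$ is NP-hard. This holds under Assumption 3.2 with $C=3$, $L=0$, and $\delta=1/20$.*

#### 4.3.3 Benign task performance

**Theorem 4.7 (Optimal trade-off).** *Suppose Assumption 3.2 holds, $C=2$, and $\mathbb P^*=\mathbb P_w$. Given $\lambda\in[0,1]$, one can construct in time $N$ a deterministic rule $f$, evaluable in time $N$, such that with probability at least $0.99$ every randomized rule $g$ satisfies*
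$$(1-\lambda)R_0(f)+\lambda R_r(f)\leq(1-\lambda)R_0(g)+\lambda R_{r+\Delta}(g)+\epsilon.$$

The benign term carries no slack in the budget, so the competitor may exploit features that a single corruption would destroy.

## 5 Related work

**Optimal robust inference.** Robust inference was formulated as a game in [4]. Feige, Mansour, and Schapire [5, 6] gave the covering characterization and local algorithms whose cost grows with the number of possible corruptions of an input. Here that number is $2^{\Omega(K)}$ when $r=\Omega(K)$. The dual transport formulation appears in [7, 8]. Sharp results are known for Gaussian mixtures [11], independent observations [12], and broadcast trees under restricted attackers [13]. To our knowledge, no earlier subexponential algorithm competes with all rules on general hidden Markov models.

**Circuits and transport.** Circuits have been used for certified conformal prediction [14] and have been made distributionally robust [15]. Ciotinga and Choi [16] upper-bound transport costs by restricting couplings to circuits. Khoo and Tang [17] study local marginal relaxations of transport, with error bounds for local perturbations of product measures. The dual of our program is a multiscale relaxation of this kind.

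**Tools.** We use Marton's transportation inequality [18]. Lemma 4.1 follows a standard quasi-polynomial simulation from knowledge compilation; see [19]. Step 3 of training is a threshold form of Hochbaum's rounding [20]. Lemma A.3 is related to the crossover argument of Ollivier and Villani [21] and to entropy inequalities for Euclidean optimal couplings [22]. We prove the form we need directly.

## 6 Discussion

**Running time and slack.** The bound $N$ is far too large for practical use, and we report no experiments. We do not know whether polynomial time is possible for fixed $\epsilon$ and $\delta$, or whether the slack $\delta K$ can be replaced by $\delta r$.

**Unstructured circuits.** Circuits produced by LearnSPN, which is used in [2, 3], need not satisfy Assumption 3.2. Extending the results to all decomposable circuits remains open.

## 7 Conclusions

On data modeled by a structured circuit, a logical reasoning module of quasi-polynomial size achieves nearly all the robustness available to any classifier. For two classes, such a module can also be found in quasi-polynomial time.

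## A Theoretical results with omitted proofs

### A.1 Existing rules and the chain representation

**Proof of Proposition 3.1.** Let $Y$ be a uniform bit and $A_1=Y$. Given $Y$, let the other attributes be independent bits, with mean $1/2$ if $Y=0$ and $3/4$ if $Y=1$. An attack changes $\sum_{k\geq2}p_k(1)$ by at most its budget. Thresholding this sum at $5(K-1)/8$ gives the bound on $R^*$, by Hoeffding's inequality.

Flipping $A_1$ always defeats NPC. For RNPC, all vectors with $a_1=0$ are equally likely, so $V_0$ contains all of them or none. In the first case, flipping $A_1$ moves every example of class 1 into $V_0$, which is disjoint from $\mathcal N(1)$. In the second case, every $p$ of full support is assigned class 1, and such a $p$ is reachable with budget 1. Either way, one class is always misclassified. ∎

**Proof of Lemma 4.1.** Sample from the circuit using a stack that initially holds the root. Repeatedly pop the top node. For a sum node, push a random child. For a product node, push both children with the smaller scope on top, breaking ties in a fixed way at each node of the variable tree. For a leaf, emit a value.

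The variable tree fixes the order of emission. Just after an emission, the stack holds one node for each split at which the smaller side is still being processed. It therefore has at most $\log_2(K+1)$ nodes. The successive pairs (emitted value, stack) form a Markov chain.

Conditioning on $Y=y$ and deleting the position of $Y$ both preserve the Markov property. Record $y$ in every state, mix over $y$, and pad the length to a power of two. ∎

### A.2 Three lemmas

Entropies use natural logarithms. For a chain $P$, a law $\alpha$ on its paths, and $G\subseteq[n]$, let $\alpha_G$ be the marginal on $G$ and define
$$D_G(\alpha\Vert P):=\mathrm{KL}(\alpha_G\Vert P_G),\qquad \mathrm{Fill}_P(\alpha_G)(z):=\alpha_G(z_G)P(z\mid z_G).$$
We use three consequences of the chain rule.

* **(K1)** If $G\subseteq G'$, then $\mathrm{KL}(\mathrm{Fill}_P\,\alpha_{G'}\Vert\mathrm{Fill}_P\,\alpha_G)=D_{G'}(\alpha\Vert P)-D_G(\alpha\Vert P)\geq0$.
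* **(K2)** Let $\sigma^t$ be a law $\sigma$ conditioned on a jointly distributed variable $T=t$. Then $\mathbb E_T\mathrm{KL}(\sigma^T\Vert\rho)\leq\mathrm{KL}(\sigma\Vert\rho)+H(T)$. This remains true if, on the left, $\rho$ is conditioned on an event of $\sigma^t$-probability one.
* **(K3)** If $\theta\sigma'\leq\sigma$ for probability laws $\sigma,\sigma'$ and $\theta>0$, then $\theta\,\mathrm{KL}(\sigma'\Vert\rho)\leq\mathrm{KL}(\sigma\Vert\rho)+\ln2$. This is (K2) with a binary $T$.

Let $W_b(\sigma,\sigma')$ be the minimum of $\mathbb E(d-b)_+$ over couplings of $\sigma$ and $\sigma'$. It is jointly convex in the two laws and satisfies $W_b\leq W_{b'}+(b'-b)_+$. Gluing couplings gives
$$W_{b+b'}(\sigma,\sigma'')\leq W_b(\sigma,\sigma')+W_{b'}(\sigma',\sigma'').\tag{4}$$

Marton's inequality [18] states that any law $\sigma$ can be coupled with a product law $\rho$ on $j$ coordinates so that the expected number of differing coordinates is at most $\sqrt{j\,\mathrm{KL}(\sigma\Vert\rho)/2}$.

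**Lemma A.1 (Resampling).** *Split an interval $I$ into $j$ equal cells, and let $G\supseteq[n]\setminus I$. Suppose $\sigma_G=\rho_G$ and that, under $\rho$, the cells are independent given $z_G$. Then some coupling of $\sigma$ and $\rho$ agrees on $G$ and has $\mathbb E\,d\leq|I|\sqrt{\mathrm{KL}(\sigma\Vert\rho)/(2j)}$.*

*Proof.* Given $z_G$, apply Marton's inequality with the cells as coordinates. A differing cell costs at most $|I|/j$. Average over $z_G$ using Jensen's inequality. ∎

Write $E=[n][M]$ and $F=[n][2M]$. Every window contains $F$, and $F\supseteq E$.

**Lemma A.2 (Repair).** *Let $n\geq2M$ and $z\sim\alpha$. There is a randomized map from $z$ to a path $\hat z$ of $P$ whose law $\hat\alpha$ satisfies:*

1. $\hat\alpha_F=(\mathrm{Fill}_P\,\alpha_E)_F$;
2. $\mathbb E\,d(z,\hat z)\leq n\sqrt{D_F(\alpha\Vert P)/(2M)}$;
3. $D_B(\hat\alpha\Vert P)\leq D_B(\alpha\Vert P)$ *for every* $B\supseteq F$.

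*Proof.* The set $F\setminus E$ contains one midpoint from each of the $M$ cells of $E$. Under $P$, their states are independent given $z_E$. Conditionally on $z_E$, use Marton's coupling to obtain $\hat z_F\sim P_F(\cdot\mid z_E)$ from $z_F$, without looking at the rest of $z$. Copy $z$ in each cell whose midpoint state is unchanged. Redraw the other cells from $P(\cdot\mid\hat z_F)$. This gives a path of $P$. Claim 1 is immediate, and claim 2 follows as in Lemma A.1.

For claim 3, condition on $(z_F,\hat z_F)$. The laws $P(\cdot\mid z_F)$ and $P(\cdot\mid\hat z_F)$ are products over cells, with equal factors on the unchanged cells. Copying and redrawing is therefore a channel on the coordinates in $B$ that sends $P_B(\cdot\mid z_F)$ to $P_B(\cdot\mid\hat z_F)$. It sends $\alpha_B(\cdot\mid z_F)$ to the conditional law of $\hat z_B$. Data processing and convexity give
$$D_B(\hat\alpha\Vert P)-D_F(\hat\alpha\Vert P)\leq D_B(\alpha\Vert P)-D_F(\alpha\Vert P).$$
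Finally, $D_F(\hat\alpha\Vert P)=D_E(\alpha\Vert P)\leq D_F(\alpha\Vert P)$. ∎

**Lemma A.3 (Hybrids).** *For any law of finite random variables $(U_1,U_2,U_1',U_2')$, there is a law $\Gamma$ with the same marginals on the four pairs $(U_1,U_2)$, $(U_1',U_2')$, $(U_1,U_1')$, $(U_2,U_2')$, under which*
$$H(U_1',U_2)+H(U_1,U_2')\geq H(U_1,U_2)+H(U_1',U_2').$$

*Proof.* Let $\Gamma$ maximize the joint entropy $H_{\rm all}$ subject to these marginals. Then $U_1$ and $U_2'$ are independent given $(U_1',U_2)$. Otherwise, making them so would preserve the four marginals and increase the entropy. Likewise, $U_1'$ and $U_2$ are independent given $(U_1,U_2')$.

Let $\Sigma$ be the sum of the entropies of the four triples. Adding the two conditional independence identities gives
$$2H_{\rm all}=\Sigma-H(U_1',U_2)-H(U_1,U_2').$$
Adding $I(U_1';U_2'\mid U_1,U_2)\geq0$ and $I(U_1;U_2\mid U_1',U_2')\geq0$ gives
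$$2H_{\rm all}\leq\Sigma-H(U_1,U_2)-H(U_1',U_2').$$
Comparing the two lines proves the claim. ∎

### A.3 From windows to couplings

Fix a power of two $m\geq2$, let $M=m^2$, and let $\zeta\geq2\ln(\omega n)$. Define the nondecreasing concave function
$$e_h(\kappa,\Lambda):=h\left(\sqrt{\frac{\kappa+2h\zeta}{m}}+\sqrt{\frac{\Lambda+2hm\zeta}{M}}\right).$$

**Proposition A.4.** *Let $P,P'$ be chains of length $n=2^h$ and width $\omega$. Let $\mu$ be a law on pairs of their paths, with marginals $\alpha,\beta$. Put*
$$\kappa(\mu)=D_E(\alpha\Vert P)+D_E(\beta\Vert P'),\qquad\Lambda(\mu)=\frac1n\sum_i\big[D_{B_i}(\alpha\Vert P)+D_{B_i}(\beta\Vert P')\big].$$
*Then, for every $b\geq0$,*
$$W_b(\mathrm{Fill}_P\,\alpha_E,\mathrm{Fill}_{P'}\,\beta_E)\leq\mathbb E_\mu(d-b)_++n\,e_h\big(\kappa(\mu),\Lambda(\mu)\big).$$

*Proof.* We use induction on $h$ with $m$ and $\zeta$ fixed. If $n\leq M$, then $E=[n]$ and $\mu$ is the required coupling. Suppose $n\geq2M$, and abbreviate $\kappa=\kappa(\mu)$ and $\Lambda=\Lambda(\mu)$.

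**Step 1: repair.** Apply Lemma A.2 to both paths. This gives a law $\hat\mu$ of $(\hat z,\hat z')$ with marginals $\hat\alpha,\hat\beta$. Since every window contains $F$,
$$\mathbb E_{\hat\mu}(d-b)_+\leq\mathbb E_\mu(d-b)_++n\sqrt{\Lambda/M},\qquad\Lambda(\hat\mu)\leq\Lambda.\tag{5}$$
Moreover, $\mathrm{Fill}_P\,\hat\alpha_F=\mathrm{Fill}_P\,\alpha_E$, and likewise for $\beta$. Thus $D_F(\hat\alpha\Vert P)+D_F(\hat\beta\Vert P')=\kappa$.

**Step 2: split.** Let $J_1,J_2$ be the halves of $[n]$, and let $b_j$ be the distance between $\hat z$ and $\hat z'$ on $J_j$. Set
$$T=(\hat z_{n/2},\hat z'_{n/2},b_1,b_2),\qquad\text{so that }H(T)\leq\zeta.$$
Given $T=t$, condition $P$ and $P'$ on their specified middle states. They become products $P^t=P_1\otimes P_2$ and $P'^t=P_1'\otimes P_2'$ of chains on the halves. Since $n/2\in F$, filling from $F$ is unaffected by this conditioning. Define
$$\kappa_t=D_F(\hat\alpha^t\Vert P^t)+D_F(\hat\beta^t\Vert P'^t),\qquad \Lambda_{t,i}=D_{B_i}(\hat\alpha^t\Vert P^t)+D_{B_i}(\hat\beta^t\Vert P'^t),$$
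and let $\Lambda_t$ be the mean of $\Lambda_{t,i}$ over $i$. By (K2),
$$\mathbb E\kappa_T\leq\kappa+2\zeta,\qquad\mathbb E\Lambda_T\leq\Lambda+2\zeta.\tag{6}$$
Steps 3 and 4 prove that, for each $t$,
$$W_{b_1+b_2}(\mathrm{Fill}_P\,\hat\alpha_F^t,\mathrm{Fill}_{P'}\,\hat\beta_F^t)\leq n\sqrt{\kappa_t/m}+n\,e_{h-1}(\kappa_t,\Lambda_t+m\zeta).\tag{7}$$

**Step 3: choose a hybrid.** Let $U_j,U_j'$ be the restrictions of $\hat z,\hat z'$ to $F\cap J_j=J_j[M]$. Apply Lemma A.3 to their law given $T=t$, obtaining $\Gamma$.

Associate $U_j$ with the chain $P_j$ and $U_j'$ with $P_j'$. The *divergence* of a left variable and a right variable means the KL divergence of their law under $\Gamma$ from the product of the corresponding chain marginals. Let $k$ and $k'$ be the divergences of $(U_1,U_2)$ and $(U_1',U_2')$. Then $k+k'=\kappa_t$.

Each divergence equals two single-variable cross-entropies minus a joint entropy. Lemma A.3 therefore shows that the divergences of $(U_1',U_2)$ and $(U_1,U_2')$ sum to at most $\kappa_t$. Claim (7) is symmetric in the two paths, so we may assume that $(U_1',U_2)$ has divergence $k_*\leq\kappa_t/2$. Hence
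$$k+2k_*+k'\leq2\kappa_t.\tag{8}$$

**Step 4: move one half at a time.** A bar denotes restriction to the coarser grid $J_j[m]$. Let $[\,\cdot\,,\cdot\,]$ denote the law obtained by drawing the two listed variables from $\Gamma$ and filling each half independently with its associated chain. We connect the two laws in (7) by
$$[U_1,U_2]\to[U_1,\bar U_2]\Rightarrow[U_1',\bar U_2]\to[U_1',U_2]\to[\bar U_1',U_2]\Rightarrow[\bar U_1',U_2']\to[U_1',U_2'].$$

Each single arrow switches between the fine and coarse grids on one half. Apply Lemma A.1 to the $m$ cells of that half, with $G$ consisting of its coarse grid and the entire other half. By (K1), the four relevant KL divergences are at most $k,k_*,k_*,k'$. By (8) and Cauchy–Schwarz, the total $W_0$ cost is at most
$$\frac{n}{2\sqrt{2m}}\big(\sqrt k+2\sqrt{k_*}+\sqrt{k'}\big)\leq n\sqrt{\kappa_t/m}.$$

For the first double arrow, condition on $\bar U_2=u$. In both laws, the right half is then independent of the left and has the same distribution, so we leave it unchanged. Define a law $\mu^u$ on pairs of left halves in two stages:

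* draw $(U_1,U_1')$ from $\Gamma(\cdot\mid\bar U_2=u)$;
* complete the left halves from their conditional law under $\hat\mu^t$ given $(U_1,U_1')$.

Because $\Gamma$ preserves the law of $(U_1,U_1')$, the average of $\mu^u$ over $u$ is the left marginal of $\hat\mu^t$. In particular, $d=b_1$ almost surely under $\mu^u$.

Use $P_1,P_1'$ as the reference chains. Their grid $E$ is $J_1[M]$, and the window of $i$ within $J_1$ is contained in $B_i$. Also, $H(\bar U_2)\leq m\ln\omega\leq m\zeta/2$. The chain rule with data processing, and then (K2), give respectively
$$\mathbb E_u\kappa(\mu^u)\leq k+k_*,\qquad\mathbb E_u\Lambda(\mu^u)\leq\frac2n\sum_{i\in J_1}\Lambda_{t,i}+m\zeta.$$
By induction, the $W_{b_1}$ cost of this arrow is at most $\frac n2\mathbb E_u\,e_{h-1}(\kappa(\mu^u),\Lambda(\mu^u))$.

For the second double arrow, condition on $\bar U_1'$ and use the preserved law of $(U_2,U_2')$. The same argument bounds its $W_{b_2}$ cost, with $k_*+k'$ in place of $k+k_*$ and $J_2$ in place of $J_1$. By (8) and concavity, the two double arrows together cost at most $n\,e_{h-1}(\kappa_t,\Lambda_t+m\zeta)$. Now (4) proves (7).

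**Step 5: average.** Use $W_b\leq W_{b_1+b_2}+(b_1+b_2-b)_+$ and average (7) over $T$. Convexity of $W_b$, (5), (6), and $2\zeta+m\zeta\leq2m\zeta$ bound the required quantity by
$$\mathbb E_\mu(d-b)_++n\left[\sqrt{\Lambda/M}+\sqrt{(\kappa+2\zeta)/m}+e_{h-1}(\kappa+2\zeta,\Lambda+2m\zeta)\right].$$
The last term in brackets equals $\frac{h-1}he_h(\kappa,\Lambda)$. The first two sum to at most $\frac1he_h(\kappa,\Lambda)$. ∎

### A.4 Local covers suffice

**Proof of Theorem 4.4.** Let $\tau$ be the minimum of $\pi(\phi)$ over local $0$-covers. The constant $1/2$ is such a cover, so $\tau\leq1/2$. We may assume $\tau>\eta$.

Linear programming duality gives a measure of mass $\tau$ on ordered $0$-conflicts whose two marginals sum to at most $\pi_{B_i}$ on each window. Symmetrize and normalize it. The result is a law $\mu$ whose marginals both equal some $\alpha$, with
$$2\tau\,\alpha_{B_i}\leq\pi_{B_i}\qquad\text{for all }i.\tag{9}$$
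By (K3), $D_{B_i}(\alpha\Vert P)\leq(L+1)/(2\eta)$.

Condition $\mu$ on its pair of tags, which has entropy at most $2\ln\omega$. By (K2), the conditional laws have mean $\kappa$ and mean $\Lambda$ at most $(L+1)/\eta+4\ln\omega\leq2\zeta$. Apply Proposition A.4 to each, with $P'=P$ and the threshold $b$ of that pair. Filling preserves tags. Averaging therefore gives a coupling of $Q=\mathrm{Fill}_P\,\alpha_E$ with itself in which the tags are always opposed and
$$\mathbb E(d-b)_+\leq n\,e_h(2\zeta,2\zeta)\leq4n\sqrt{h^3\zeta/m}.$$

Next define $Q^*(z)=\alpha_E(z_E)\pi(z)/\pi_E(z_E)$, with value zero when $\pi_E(z_E)=0$. By (9), $Q^*_E=\alpha_E$ and $2\tau Q^*\leq\pi$. By (K1) and (K3),
$$\mathrm{KL}(Q^*\Vert Q)\leq\mathrm{KL}(Q^*\Vert P)\leq\zeta/2.$$
If $n\leq M$, then $Q^*=Q$. Otherwise, Lemma A.1 couples them with $\mathbb E\,d\leq\frac n2\sqrt{\zeta/M}$. This coupling agrees on $E$, so it preserves tags.

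Glue this coupling onto both ends of the previous one. We obtain a coupling of $Q^*$ with itself that has opposed tags and
$$\mathbb E(d-b)_+\leq5n\sqrt{h^3\zeta/m}\leq\eta\Delta.$$
By Markov's inequality, the pair is a $\Delta$-conflict with probability at least $1-\eta$. Every $\Delta$-cover $\ell$ thus has $2Q^*(\ell)\geq1-\eta$, and
$$\pi(\ell)\geq2\tau Q^*(\ell)\geq\tau(1-\eta)\geq\tau-\eta.\qquad∎$$

### A.5 The training procedure

We analyze training in a form that also covers Theorem 4.7. Tags determine classes, and opposed tags have different classes. Empirical means are weighted by an efficiently computable function $\psi(z)\in[0,1]$, and $\pi=\psi P^*$.

**Lemma A.5.** *Training takes time at most $N$. The kept paths contain no $0$-conflict and are represented by a layered graph of size at most $N$. With probability at least $0.99$, every $\Delta$-cover $\ell$ satisfies*
$$\pi(\text{discarded paths})\leq(2-2/C)\,\pi(\ell)+\epsilon.$$

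*Proof.* **Complexity.** The indices $i$ whose windows contain a position $j$ form a union of dyadic intervals containing $j$. Hence they form an interval containing $j$.

Build a graph whose $i$-th layer consists of the assignments to $B_i$. Join consecutive assignments if they agree on shared positions and the transition $z_i\to z_{i+1}$ has positive probability. In the first layer, require $P(z_1)>0$. By the interval property, routes through this graph correspond bijectively to paths of $P$. A local function is a sum of node weights along the route.

The product of two copies of the graph, with a counter for $d$, represents all $0$-conflicts. The cover constraint says that its shortest route has weight at least one. Node potentials express this by polynomially many linear inequalities in the size of the graph.

After rounding, a counter for the partial sum of $\phi$ represents any threshold set of $\phi$ with a given tag. Labeling by displayed symbols and removing the padded layers gives the graphs of Definition 3.4. There are $O(Cn/\eta)$ distinct choices in step 3. All sizes are polynomial in $n/\eta$ and $\omega^{2M(h+1)}$. Since $M=O(h^6\zeta^2/(\epsilon\delta)^4)$, Lemma 4.1 gives the stated bound $N$.

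**Separation.** Two kept paths of different classes have $\phi(z)+\phi(z')<1$, so they do not form a $0$-conflict.

**Error.** Truncating table entries at 1 preserves the cover property. Let $N_0$ be the number of entries. By Hoeffding's inequality, $O((N_0/\eta)^2\log N_0)$ samples estimate all masses $\pi_{B_i}(\cdot)$ within $\eta/N_0$, with probability at least $0.995$. The empirical objective is then uniformly within $\eta$ of the true one. Rounding adds at most $\eta$. Theorem 4.4 therefore gives $\pi(\phi)\leq\pi(\ell)+4\eta$.

Suppose $y_0$ and $\xi$ were uniform. A path with $\phi(z)=x\leq1/2$ would be discarded with probability $(2-2/C)x$. For $1/2<x\leq1$, the probability would be
$$1-\frac1C+\frac{2x-1}C\leq\Big(2-\frac2C\Big)x.$$
The same bound is trivial for $x>1$. Some choice thus discards mass at most $(2-2/C)\pi(\phi)$. Selecting on a fresh sample of size $O(\eta^{-2}\log(Cn/\eta))$ loses at most $2\eta$, with probability at least $0.995$. The total additive loss is at most $10\eta=\epsilon$. ∎

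### A.6 Adversarial robustness and benign performance

**Proof of Theorem 3.5.** Let $\ell=\ell_{r+\Delta}(g;\cdot)$, which is a $\Delta$-cover by (2). Let $\pi$ be the restriction of $P^*$ to $\{\ell=0\}$, so that $\pi(\ell)=0$. Theorem 4.4, followed by truncation and rounding, gives a local $0$-cover with $\pi(\phi)\leq2\eta$.

Keep the paths with $\phi<1/2$. They contain no $0$-conflict, and the construction in Lemma A.5 represents the resulting family in size $N$. If $A\notin V_Y$, the lifted path was discarded. The probability in the theorem is therefore at most $\pi(\phi\geq1/2)\leq4\eta\leq\epsilon$. For the last assertion, take an optimal $g$ and use (3). ∎

**Proof of Theorem 4.5.** Apply Lemma A.5 with $\psi=1$ and $\ell=\ell_{r+\Delta}(g;\cdot)$, and use (3). ∎

**Proof of Theorem 4.7.** Add to the tag an independent bit $s$ with $\Pr[s=1]=\lambda$. This at most doubles the width. Declare $(y,s)$ and $(y',s')$ opposed when $y\neq y'$ and $s+s'\geq1$, with threshold $(s+s')r$. Writing $\bar y$ for the other class, set
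$$\psi=1\quad\text{if }s=1,\qquad\psi=\Big(1-\frac{\mathbb P_w(\bar y,a)}{\mathbb P_w(y,a)}\Big)_+\quad\text{if }s=0.$$

For every rule $g$, the excess benign error is
$$R_0(g)-R_0^*=\sum_{a,y}\big(\mathbb P_w(y,a)-\mathbb P_w(\bar y,a)\big)_+\,\ell_0(g;a,y).$$
Hence, for every budget $j$, the function $z\mapsto\ell_{sj}(g;a,y)$ has $\pi$-integral
$$(1-\lambda)\big(R_0(g)-R_0^*\big)+\lambda R_j(g).\tag{10}$$
For $j=r+\Delta$, this function is a $\Delta$-cover by (2), because opposed tags have $s+s'\geq1$.

Run the weighted training procedure, and let $V_y$ be the vectors of kept paths with tag $(y,1)$. Define $f(p)=y$ if $c(p,a)\leq r$ for some $a\in V_y$. By (1), at most one class qualifies. If none does, output the Bayes class of a most probable vector under $p$.

Every kept path with $s=1$ has $\ell_r(f;a,y)=0$. Now consider a kept path with $s=0$ and $\psi>0$. Its vector is farther than $r$ from $V_{\bar y}$, and its Bayes class is $y$. Thus $\ell_0(f;a,y)=0$.

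Expression (10) for $f$ and $j=r$ is therefore at most the discarded mass. By Lemma A.5, this mass is at most $\epsilon$ plus (10) for $g$ and $j=r+\Delta$. Adding $(1-\lambda)R_0^*$ proves the theorem. ∎

**Proof of Proposition 4.6.** For some constant $\epsilon_0>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within $1+2\epsilon_0$ [23]. We may assume the graph is connected and is not $K_4$. The constructive form of Brooks' theorem gives a proper vertex coloring with three colors, which we use as classes. Color the edges properly with five colors, greedily.

The $k$-th attribute of a vertex is its incident edge of color $k$, or the vertex itself if there is none. Repeat each attribute four times, so that $K=20$. Adjacent vertices have distance 16, and other distinct vertices have distance 20. The uniform distribution on the $\nu$ vertices is a mixture of point masses, which has a structured circuit of polynomial size. Set $r=8$ and $\Delta=1$.

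Let $v$ be the size of a minimum vertex cover. Its complement is $9$-separated, so $R_9^*\leq v/\nu$. Given $f$, evaluate it for each edge at a vector within distance 8 of both endpoints, and select an endpoint whose class differs from the output. The selected vertices form a cover of size at most $\nu R_8(f)\leq v+\epsilon_0\nu$. A cubic graph has $v\geq\nu/2$, so this is at most $(1+2\epsilon_0)v$. ∎
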